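# Learning secrets in public. Unconditional secrecy against algorithmic overhearers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two algorithms that share no secret exchange messages in public. Can one learn from the other something that no algorithm overhearing the whole exchange can learn? We show that it can, if the two toss private coins and may fail with an arbitrarily small probability. No hardness assumption is made, and the overhearer's time and space are unbounded.

A teacher can bring a learner to identify any computable function in the limit, while every class identifiable by an overhearer was already identifiable without the dialogue. Any infinite sequence can be transmitted so that, almost surely, the transcript computes no noncomputable consequence of it. The same holds without interaction, which gives public-key encryption on infinite sequences. The oracles that break all such public-key systems are exactly the almost everywhere dominating ones. Finally, secrecy in a dialogue is impossible if the receiving party always answers.

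*Keywords:* Inductive inference, interactive learning, public-key encryption, probabilistic computation

## 1. Introduction and motivation

In **inductive inference** [13], an algorithm reads longer and longer initial segments of a computable function $f$ and conjectures programs. It **Ex**-learns $f$ if its conjectures converge to one program for $f$. It **Bc**-learns $f$ if almost all of them are programs for $f$. In neither sense can one algorithm learn all computable functions.

Case and Kötzing [8] studied such learning under *crossfeeding*, where two algorithms speak in rounds and each hears what the other has said. They asked what can stay secret when everything is said openly, and they compared their setting with zero-knowledge proofs. Their secrets are kept from the partner, and their Theorem 4.3 shows that some partners cannot be learned secretly.

An open conversation has a third role. Schober and Clark [19] found that human *addressees* understand more than *overhearers* who hear the same words. We ask whether algorithms can show this effect in an absolute form. Can an addressee learn something that no overhearer can learn at all?

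There is good reason to expect a negative answer. The overhearer knows the addressee's program and has unlimited time, so it can simulate a deterministic addressee. If the addressee tosses coins, the overhearer can try to compute their conditional distribution given the dialogue. This settles three cases of the following table.

| Addressee | Always answers | May fail to answer |
|---|---|---|
| Deterministic | No secrecy | No secrecy |
| With private coins | No secrecy (Theorem 6.2) | **Secrecy** (Theorem 4.1) |

In the fourth case the conditional distribution need not be computable. We show that this gap suffices for secret communication.

Sections 2 and 3 fix notation and the model.

Section 4 constructs a dialogue that delivers an arbitrary sequence $U$ with probability at least $1-\varepsilon$. For each noncomputable $D$, the transcript almost surely does not compute $D$ (Theorem 4.1 and Corollary 4.2). For example, the halting problem can be sent by a dialogue that computes no noncomputable arithmetical set. Theorem 4.3 applies this to learning. The addressee **Ex**-learns every computable function from a teacher. An overhearer who succeeds on a class with probability $p$ can be replaced by a learner who succeeds with probability $p$ and hears no dialogue.

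Section 5 removes the interaction. The addressee publishes one infinite public key, and secrecy holds for all plaintexts, even those depending on the secret key (Theorem 5.1). For random plaintexts, one system withstands every oracle that is not almost everywhere dominating (Theorem 5.3).

Section 6 proves matching limits. A dialogue can transmit secretly only if the addressee risks both silence and error (Theorem 6.2). Every almost everywhere dominating oracle breaks every public-key system (Theorem 6.3).

The closest earlier work concerns one-way functions on infinite sequences. Answering questions of Levin, Barmpalias and Zhang constructed one-way functions [2] and collision-resistant ones [3]. Gács independently constructed a variant (see [1]). Barmpalias, Wang and Zhang [1, Theorem 4.2] gave a partial computable injection whose output almost never computes its input. These results hide a machine's input from those who see its output. Here a second party, starting with no secret in common with the first, must recover what stays hidden from all others. To our knowledge, neither key agreement nor public-key encryption was known in this setting. In learning theory, coins are known to help coordination [7]. Canetti and Karchmer [6] conceal learning from polynomial-time overhearers under a hardness assumption.

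Our dialogue combines two known ideas. From Merkle's puzzles [16] comes the idea that two parties occasionally happen to work on the same problem. From the *fireworks* argument of Kurtz and Kautz, so named in [18] (see also [4]), comes a way to risk divergent searches at small total cost. When both parties happen to run the same search, they act out a piece of dialogue designed to mislead one particular overhearer.

Secrecy here means that exact computation, or identification in the limit, is impossible. No finite part of a random plaintext can be hidden (Remark 6.4). As in the crossfeeding of [8], messages are visible but the time spent computing them is not.

## 2. Mathematical preliminaries

For computability and randomness we follow [10], and for probability [11].

$\mathcal R$ is the class of total computable functions, and $\varphi$ is a standard programming system. We fix total computable $\mathrm{pad}$ and $\mathrm{unpad}$ with $\varphi_{\mathrm{pad}(e,n)}=\varphi_e$ and $\mathrm{unpad}(\mathrm{pad}(e,n))=n$. Pairs $\langle a,b\rangle$ and finite sequences are identified with numbers. We write $T[n]$ for the prefix of $T$ of length $n$, $\mathrm{len}$ for length, $\diamond$ for concatenation and $\subseteq$ for the prefix relation.

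*Coins* are uniformly random infinite binary sequences, with distribution $\mu$. For a binary string $\rho$, $\mu_\rho$ is $\mu$ conditioned on extending $\rho$. Different machines have independent coins.

A *team* of learners learns a class if each function in the class is learned by some member. The *amalgamation* of finitely many programs runs them in parallel and returns the first value found. Given a finite set containing a program for $f$, one can **Ex**-learn $f$ by amalgamating those members not yet seen to contradict $f$ [12].

We use the following published results.

- **(F1)** If $D\not\le_T B$, then $D\not\le_T B\oplus z$ for almost every $z$ [10, Corollary 8.12.2, relativized].
- **(F2)** The hierarchy of team sizes for **Bc**-learning is strict [20]. Hence no finite team **Bc**-learns $\mathcal R$.
- **(F3)** An oracle $A$ is *almost everywhere dominating* (a.e.d.) if there is $g\le_T A$ that, for almost every $w$, dominates all total functions computable from $w$. This holds iff $K^A\le K^{\emptyset'}+O(1)$, where $K$ is prefix-free complexity [15, Corollaries 2.7 and 3.3].
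- **(F4)** If $(\mathcal F_n)$ is an increasing sequence of $\sigma$-algebras and uniformly bounded $X_n$ converge to $X$ almost surely, then $\mathbb E[X_n\mid\mathcal F_n]\to\mathbb E[X\mid\mathcal F_\infty]$ almost surely [11]. This includes Lévy's zero-one law and the Lebesgue density theorem for $\mu$.

We also use the conditional Borel–Cantelli lemma [11]. If $E_n\in\mathcal F_{n+1}$, then almost surely $\sum_n\Pr(E_n\mid\mathcal F_n)=\infty$ implies that infinitely many $E_n$ occur.

Throughout, $\varepsilon>0$ is arbitrary. Fix an integer $c$ with $\kappa:=2^{2-c}\le\min\{\varepsilon/2,1/4\}$, and let $q_i=2^{-i-c}$. Thus $2\sum_i q_i=\kappa$.

## 3. Crossfeeding with an overhearer

### 3.1. Definitions

A *protocol* consists of two oracle machines, the *sender* and the *addressee*. They have private coins $x$ and $y$, respectively, and a public oracle $f$. The sender also has a *plaintext* $U\in\mathbb N^{\mathbb N}$.

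In round $n$, each party reads the history $T[n]$ and tries to compute a message. If the sender produces $a$ and the addressee produces $b$, then $T(n)=\langle a,b\rangle$. If either computation diverges, the run *stalls* and the *dialogue* $T$ is finite. The addressee also has a private, append-only output tape. The run *delivers* $U$ if $T$ is infinite and this tape receives exactly $U$.

An *overhearer* is an algorithm with access to $f$, to $T$ and to coins $z$ of its own.

Most of our secrecy results follow from one property of the public record.

**Definition 3.1.** A *plan* relative to $B$ is a partial $B$-computable function $\pi$ that maps a finite sequence $\sigma$ to two proper extensions of $\sigma$ of equal length. These are its *scripts*, and they may coincide. A *selector* is an arbitrary, possibly noncomputable, choice of one of the two scripts for each $\sigma$ in the domain of $\pi$.

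An infinite $T$ *obeys* a plan $\pi$ and a selector if either $\pi(T[n])\uparrow$ for some $n$, or for infinitely many $n$ the selected script of $\pi(T[n])$ is a prefix of $T$.

A random sequence $T$ is *obedient* relative to $B$ if, for each plan relative to $B$ and each selector, almost surely $T$ is finite or obeys them.

Fix an enumeration $(\pi_i^B)$ of all plans that is effective uniformly in $B$. By convention, a computation of $\pi_i^B(\sigma)$ takes at least as many steps as the length of its scripts.

### 3.2. Examples

Two familiar kinds of search give the plans we need. The first looks for an extension in a given set, and the second looks for a splitting.

**Lemma 3.2.** *Let $T$ be obedient relative to $B$.*

1. *Almost surely, if $T$ is infinite, then for every $B$-c.e. set $W$ either infinitely many prefixes of $T$ lie in $W$, or some prefix of $T$ has no extension in $W$.*
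2. *For each $D\not\le_T B$, almost surely $D\not\le_T B\oplus T\oplus z$.*

**Proof.** For (1), let $\pi(\sigma)$ search for a proper extension of $\sigma$ in $W$ and use it as both scripts. If $\pi(T[n])\uparrow$, then $T[n+1]$ has no extension in $W$. There are only countably many $W$.

For (2), we may omit $z$ by (F1) and Fubini's theorem. Finite $T$ are harmless. Fix a Turing functional $\Phi$. Let $\pi(\sigma)$ search for a number $k$ and proper extensions $\tau_0,\tau_1$ of $\sigma$ of equal length such that
$$\Phi^{B\oplus\tau_0}(k)\!\downarrow\ \ne\ \Phi^{B\oplus\tau_1}(k)\!\downarrow .$$
Select a script whose value differs from $D(k)$.

Suppose that $T$ obeys this plan and selector and that $\Phi^{B\oplus T}=D$. No selected script is a prefix of $T$, so $\pi(T[n])\uparrow$ for some $n$. Then all convergent computations on extensions of $T[n]$ agree with $D$. Searching for them computes $D$ from $B$, a contradiction. □

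## 4. Cooperation and secrecy

**Theorem 4.1** *(Secret Dialogue). There is a protocol such that, for all $f$ and $U$, the run delivers $U$ with probability at least $1-\varepsilon$ and the dialogue is obedient relative to $f$. The sender reads $U$ in order, at most one symbol per round.*

**Proof.** Write $\pi_i$ for $\pi_i^f$. A round $n=2\langle i,j\rangle$ is a *trial for $i$* if, for each earlier trial $n'$ for $i$, the computation $\pi_i(T[n'])$ converges within $n$ steps. Both parties can decide this from $T[n]$ and $f$.

A party is either *free* or *bound* to a pair of scripts. Initially both are free. In round $n$, each party does the following, using fresh coins.

1. If it is bound and neither of its scripts properly extends $T[n]$, it becomes free.
2. If it is free and $n$ is a trial for $i$, it *volunteers* with probability $q_i$. A volunteer computes $\pi_i(T[n])$, possibly diverging, and becomes bound to the result.
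3. It sends a message, as follows.
   - A bound party chooses uniformly among its scripts that properly extend $T[n]$. It sends its own component of entry $n$ of that script.
   - If $n$ is even, a free party sends a uniformly random number below $2^{n+c}$.
   - If $n$ is odd, a free sender sends the next unsent symbol of $U$. A free addressee sends $0$ and copies the sender's message of this round to its output tape.

Intuitively, a lone volunteer sees that its partner missed the cue and drops the script. Thus both parties know which odd rounds are genuine, although each has run very few of the searches.

**Claim 1.** *The run delivers $U$ with probability at least $1-2\kappa$.*

*Proof.* A trial for $i$ at which $\pi_i$ diverges is the last trial for $i$. A stall requires a volunteer at such a trial, so its probability is at most $2\sum_iq_i=\kappa$.

An *accident* occurs in an even round if exactly one party is bound after Step 2 and the other party's random message is the one prescribed for it by one of the two scripts. The probability of any accident is at most $\sum_{n\text{ even}}2\cdot2^{-n-c}\le\kappa$.

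Suppose there is no stall and no accident. We show by induction that the parties are in the same state after Step 1 of every round. If they are still in the same state after Step 2, then the next Step 1 treats them alike. Otherwise the round is even and exactly one has volunteered. As there is no accident, the next Step 1 frees the volunteer.

Hence the addressee copies exactly the symbols of $U$ that are sent. Scripts are finite, so infinitely often both parties are free after Step 1. If such a round is odd, a symbol is sent. If it is even, then with conditional probability at least $1-2q_0$ nobody volunteers, and a symbol is sent in the next round. So almost surely all of $U$ is sent. □

Let $\mathcal F_m$ be generated by the coins of the rounds before $m$.

**Claim 2.** *Let $m\le n$. Given $\mathcal F_m$, the probability that some party becomes bound, in a round in $[m,n)$, to scripts longer than $n$ is at most $\kappa$.*

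*Proof.* If $n'<n''<n$ are trials for $i$, then the scripts of $\pi_i(T[n'])$ have length at most $n''$. So at most one trial for $i$ before $n$ has scripts longer than $n$. Whether a round is such a trial is determined before its coins are tossed. Its contribution is therefore at most $2q_i$. □

**Claim 3.** *$T$ is obedient relative to $f$.*

*Proof.* Fix $i$ and a selector. Let $B_m$ be the event that $T$ is infinite, $\pi_i$ converges on all its prefixes, and for no $n\ge m$ is the selected script of $\pi_i(T[n])$ a prefix of $T$. We show that
$$\Pr(B_m\mid\mathcal F_m)\le1-q_i^2/8. \tag{1}$$

We may assume that round $m$ is reached. Let $L\ge m$ be least such that the scripts held at that time have length at most $L$. If the run stalls before round $L$, or $\pi_i$ diverges at a trial for $i$ before $L$, then $B_m$ fails. Otherwise $T[L]$ determines the round $M\ge L$ of the next trial for $i$.

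Apply Claim 2 to $[m,L)$ and then, conditionally on $\mathcal F_L$, to $[L,M)$. With probability at least $1-2\kappa\ge1/2$, neither of the two events it describes occurs. In that case either $B_m$ fails for one of the reasons just given, or the run stalls before round $M$, or both parties are free after Step 1 of round $M$.

Consider the last alternative. If $\pi_i(T[M])\uparrow$, then $B_m$ fails. Otherwise both parties volunteer with probability $q_i^2$. They then follow the common part of the two scripts. At the first difference, if there is one, both choose the selected script with probability $1/4$, and thereafter they follow it to its end. This proves (1).

For $m\ge m_0$ we have $B_{m_0}\subseteq B_m$. By (1) and Lévy's zero-one law, $\Pr(B_{m_0})=0$. □

Claims 1 and 3 prove the theorem. □

Taking $f$ computable and applying Lemma 3.2 gives the following.

**Corollary 4.2** *(Secret Transmission). One protocol delivers every $U$ with probability at least $1-\varepsilon$ so that, for each noncomputable $D$, almost surely $D\not\le_T T\oplus z$. In particular, almost surely every set computable both from $U$ and from $T\oplus z$ is computable.*

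If the sender draws $U$ from its coins, this is key agreement. With probability at least $1-\varepsilon$ the addressee obtains the sender's random sequence, and every overhearer computes it with probability zero.

We turn to learning. The public oracle is now a function $f\in\mathcal R$, and the sender is a *teacher* who holds some program $e$ for $f$. The teacher runs the protocol of Theorem 4.1 on the plaintext
$$U_e=w_e\diamond e\diamond e\diamond e\diamond\cdots,$$
where $w_e$ is the finite sequence coded by $\mathrm{unpad}(e)$. The addressee uses its output symbols as conjectures. By padding,
$$\text{every finite sequence is a prefix of $U_e$ for some program $e$ for $f$.} \tag{2}$$

An overhearer $E$ makes conjectures $E(z;f[n],T[n])$ and may be partial. For $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$, it *$\delta$-succeeds* if $T$ is infinite and these conjectures identify $f$ in the sense of $\delta$. As usual in inductive inference, learning a class means succeeding on all presentations of its members. Here the presentations are the programs the teacher may hold.

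**Theorem 4.3** *(Overhearing Does Not Help).*

1. *For every $f\in\mathcal R$ and every program $e$ for $f$, the addressee **Ex**-learns $f$ with probability at least $1-\varepsilon$.*
2. *Let $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$, $0<p\le1$ and $\mathcal S\subseteq\mathcal R$. Suppose some overhearer $\delta$-succeeds with probability at least $p$ for every $f\in\mathcal S$ and every program $e$ for $f$. Then a team of $\lfloor1/p\rfloor$ deterministic learners $\delta$-learns $\mathcal S$ from the graphs alone.*

The proof uses a measure version of the locking sequences of [5]. Its counting resembles Pitt's simulation of probabilistic learners by teams [17].

**Proof.** Part (1) is immediate from Theorem 4.1. For (2), let $N=\lfloor1/p\rfloor$ and fix a rational $\eta$ with $0<\eta<p-1/(N+1)$. Let $f\in\mathcal S$. All algorithms below are uniform in the graph of $f$.

If $\delta=\mathbf{Ex}$, call a conjecture $j$ *flagged for $d$* when $j\ne d$. If $\delta=\mathbf{Bc}$, call it flagged for $d$ when $\varphi_j(k)\!\downarrow\ne f(k)$ for some $k$, regardless of $d$. Put
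$$\beta_{\rho,d}(\tau)=\mu_\rho\{z: E(z;f[\mathrm{len}(\tau)],\tau)\text{ converges and is flagged for }d\}.$$
This quantity is lower semicomputable from $f$. For an infinite sequence $T'$, let $Z(T')$ be the set of $z$ with which $E$ identifies $f$ along $T'$.

A *certificate* is a triple $(\tau,\rho,d)$. It is *sound* if $\beta_{\rho,d}(\tau')\le\eta$ for all $\tau'\supseteq\tau$. This is a $\Pi^0_1(f)$ condition. It is *useful* if $\mu_\rho(Z(T'))>\eta$ for some infinite $T'\supset\tau$.

**Claim 1.** *Given a finite set $\Gamma$ of sound certificates, at least one of them useful, one can $\delta$-learn $f$ from its graph.*

*Proof.* Let $(\tau,\rho,d)\in\Gamma$ be useful, as witnessed by $T'$.

Suppose $\delta=\mathbf{Ex}$. If $d$ were not a program for $f$, then for each $z\in Z(T')$ almost all conjectures along $T'$ would be flagged. This would give $\liminf_n\beta_{\rho,d}(T'[n])>\eta$, contrary to soundness. So the third components of $\Gamma$ include a program for $f$, and amalgamation learns $f$.

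Suppose $\delta=\mathbf{Bc}$. On $f[n]$, conjecture the following program. On input $k$, it searches for a certificate $(\tau_1,\rho_1,d_1)\in\Gamma$, a sequence $\tau'\supseteq\tau_1$ of length $n$ and a value $v$ such that
$$\mu_{\rho_1}\{z:\varphi_{E(z;f[n],\tau')}(k)\!\downarrow=v\}>\eta,$$
and it outputs $v$. Soundness forces $v=f(k)$. For all large $n$, the $\mu_\rho$-measure of the $z$ for which $E(z;f[n],T'[n])$ is a program for $f$ exceeds $\eta$. For these $n$ the search halts on every $k$. □

**Claim 2.** *For each program $e$ for $f$, almost every run on which $E$ succeeds has a sound certificate $(\tau,\rho,d)$ with $\tau\subset T$ and $\rho\subset z$.*

*Proof.* Fix an infinite $T$ with the property in Lemma 3.2(1) for $B=f$. Let $Z_{m,d}$ consist of those $z\in Z(T)$ for which no conjecture from round $m$ on is flagged for $d$. These countably many sets cover $Z(T)$.

By the density theorem, almost every $z\in Z_{m,d}$ has a prefix $\rho$ with $\mu_\rho(Z_{m,d})>1-\eta$. Then only finitely many prefixes of $T$ lie in the $f$-c.e. set $\{\tau':\beta_{\rho,d}(\tau')>\eta\}$. So some $\tau\subset T$ has no extension in this set, and $(\tau,\rho,d)$ is sound. □

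We now use the same coins $(x,y,z)$ for all plaintexts. For a finite sequence $u$, the first $\mathrm{len}(u)$ rounds are the same for all plaintexts extending $u$. Let $\mathrm{Cov}(u,\Gamma)$ be the event that, for some $(\tau,\rho,d)\in\Gamma$, these rounds produce a dialogue extending $\tau$, and $\rho\subset z$. This event grows with $u$ and $\Gamma$. Its probability is lower semicomputable from $f$.

**Claim 3.** *Let $\Gamma$ be a finite set of sound certificates, none of them useful, and let $u$ be any finite sequence. Then there are $u'$ and a finite set $\Gamma'$ of sound certificates with*
$$\Pr(\mathrm{Cov}(u',\Gamma'))>\Pr(\mathrm{Cov}(u,\Gamma))+\frac1{N+1}.$$

*Proof.* By (2), choose a program $e$ for $f$ with $u\subset U_e$. Let $G$ be the event that $E$ succeeds on this plaintext.

Fix $x,y$ for which $T$ is infinite. The corresponding section of $\mathrm{Cov}(u,\Gamma)$ is a finite union of cylinders, given by strings $\rho$ from certificates with $\tau\subset T$. The minimal such $\rho$ give disjoint cylinders. Each has $\mu_\rho(Z(T))\le\eta$, since no certificate is useful. Integrating gives $\Pr(G\cap\mathrm{Cov}(u,\Gamma))\le\eta$, and so
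$$\Pr(G\setminus\mathrm{Cov}(u,\Gamma))\ge p-\eta>\frac1{N+1}.$$
By Claim 2, almost all of $G$ lies in the directed union of the events $\mathrm{Cov}(u',\Gamma')$, where $u\subseteq u'\subset U_e$ and $\Gamma'\supseteq\Gamma$ is a finite set of sound certificates. Continuity of measure proves the claim. □

A *witness of level $j$* is a triple $(u,\Gamma,t)$ such that $\Gamma$ is a finite set of sound certificates and $t$ steps of approximation show $\Pr(\mathrm{Cov}(u,\Gamma))>j/(N+1)$. Being a witness is $\Pi^0_1(f)$, so the least one, if it exists, can be found in the limit. For $1\le j\le N$, the $j$-th team member runs the algorithm of Claim 1 on its current candidate for the least witness of level $j$.

Claim 3 with $\Gamma=\emptyset$ gives a witness of level $1$. There is none of level $N+1$. Let $j$ be the largest level that has a witness. By Claim 3, every witness of level $j$ contains a useful certificate. So the $j$-th member learns $f$. □

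Choosing a team member at random, and using (F2), we obtain the following.

**Corollary 4.4.** *Every class that an overhearer learns with probability at least $p$ is learnable with probability at least $p$ without the dialogue, and deterministically if $p>1/2$. For no $p>0$ does an overhearer **Bc**-learn $\mathcal R$ with probability at least $p$.*

## 5. Blind addressees and public keys

A party is *blind* [7,8] if its messages ignore what it hears. We now let a blind addressee publish all of its messages in advance.

A *public-key system* consists of three oracle machines that output sequences. From the secret coins $y$, the first produces the public key $P=\mathrm{Gen}(y)$. The second produces the ciphertext $C=\mathrm{Enc}(P,U,x)$. A run *delivers* $U$ if $P$ and $C$ are infinite and $\mathrm{Dec}(y,C)=U$. The overhearer gets $P$ and $C$.

The ciphertext need not show how much of $P$ the sender has read. This lets us place the unbounded waiting on the sender and make $\mathrm{Gen}$ total. As in the one-way function of [2], our public keys reveal parts of $y$ when certain computations halt.

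**Theorem 5.1** *(Public-Key Encryption). There is a public-key system with total $\mathrm{Gen}$ that has the following properties, where probabilities are over $x$.*

1. *For all $y$ and $U$, it delivers $U$ with probability at least $1-\varepsilon$.*
2. *For almost every $y$ and for all $U$, the ciphertext is obedient relative to $P$.*

*Consequently, for each $U$ and each noncomputable $D$, almost surely over all coins $D\not\le_T P\oplus C\oplus z$.*

The order of quantifiers in (2) allows the plaintext to depend on the secret key.

**Proof.** Encryption proceeds in steps, and step $k=\langle i,j\rangle$ *belongs to* plan $i$. An *address* is a number $a=\langle k,\sigma\rangle$, where $\sigma$ is a finite sequence. Let $N_a=2^{a+k+c}$. The coins $y$ supply $a+1$ independent, uniformly random *passwords* below $N_a$ for each address $a$.

*The public key.* Define $P(t)$ by recursion. Consider each address $a=\langle k,\sigma\rangle\le t$ not yet opened, and let $k$ belong to $i$. Form the set of $n<N_a$ for which $\pi_i^{P[t]}(\sigma\diamond n)$ converges within $t$ steps. If this set has at least $N_a/2$ elements, call it $H_a$ and *open* $a$. The value $P(t)$ lists the addresses opened at stage $t$, with their sets $H_a$ and their passwords.

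Thus $\mathrm{Gen}$ is total. If $a$ is never opened, then $\pi_i^P(\sigma\diamond n)\uparrow$ for more than half of the $n<N_a$.

Call $a$ *unlucky* if it is opened and none of its passwords lies in $H_a$. Until $a$ is opened, the construction does not use its passwords. So $a$ is unlucky with probability at most $2^{-a-1}$, and almost every $y$ has only finitely many unlucky addresses.

*Encryption.* The sender keeps a list of *probes* for each $i$, initially empty. Suppose step $k$ belongs to $i$ and the ciphertext so far is $\sigma$. Let $a=\langle k,\sigma\rangle$. The step is a *trial* if $\pi_i^P$ converges within $k$ steps on every probe for $i$.

At a trial the sender volunteers with probability $q_i$. A volunteer reads $P$ until $a$ is opened. If some password lies in $H_a$, it takes the first such password $n$, extends the ciphertext to a uniformly chosen script of $\pi_i^P(\sigma\diamond n)$, and ends the step.

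In all other cases the sender draws $n<N_a$ uniformly and appends $n$, followed by the next symbol of $U$. If the step is a trial, it records $\sigma\diamond n$ as a probe for $i$.

*Decryption.* Having parsed $\sigma$ in $k$ steps, the addressee reads the next symbol $n$. If $n$ is a password of $\langle k,\sigma\rangle$, it computes $\pi_i^P(\sigma\diamond n)$ and skips to the common length of the scripts. Otherwise it outputs the symbol after $n$.

*Proof of (1).* Encryption can stall only at a trial whose address is never opened. Each such trial for $i$ is the last trial for $i$ with conditional probability at least $1/2$, because the sender either stalls or draws a probe that diverges with probability above $1/2$. The expected number of such trials for $i$ is therefore at most $2$. Hence encryption stalls with probability at most $2\sum_iq_i=\kappa$.

A number drawn in step $k$ is a password with probability at most $(a+1)/N_a\le2^{-k-c}$. These bounds sum to at most $\kappa$. If neither mishap occurs, the addressee parses every step correctly. Almost surely the sender declines to volunteer infinitely often, so all of $U$ is delivered.

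*Proof of (2).* Fix $y$ with finitely many unlucky addresses, and fix $U$, $i$ and a selector. Suppose $C$ is infinite and $\pi_i^P$ converges on all its prefixes. Probes are prefixes of $C$, so there are infinitely many trials for $i$. Their addresses are distinct. By the expectation bound above, almost surely all but finitely many of these addresses are opened and not unlucky.

At each trial with such an address, the sender writes the selected script with conditional probability at least $q_i/2$. The conditional Borel–Cantelli lemma gives obedience.

Finally, $P\le_T y$, so almost surely $D\not\le_T P$ by (F1). Now apply Lemma 3.2(2). □

We next give the overhearer an oracle unknown to the parties. Say that $A$ *breaks* a system if, for a uniformly random binary $U$, there is positive probability that the run delivers $U$ and $U\le_T A\oplus P\oplus C\oplus z$.

**Lemma 5.2.** *There are a c.e. set $O$ and a computable sequence of powers of two $r_k\le2^{-c}$ such that $\sum_{k\notin O}r_k\le2^{-c}$ and the following holds. If $A$ is not a.e.d., then every $A$-computable $X\supseteq\mathbb N\setminus O$ has $\sum_{k\in X}r_k=\infty$.*

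**Proof.** Let $V$ be a universal prefix-free oracle machine. Enumerate without repetition the pairs $(p_k,\alpha_k)$ of binary strings such that $V^{\alpha_k}(p_k)$ halts, no shorter prefix of $\alpha_k$ supports this computation, and $\alpha_k^{-1}(1)\subseteq\emptyset'$. Put $r_k=2^{-\mathrm{len}(p_k)-c}$. Enumerate $k$ into $O$ when a position at which $\alpha_k$ is $0$ enters $\emptyset'$.

The $k\notin O$ correspond bijectively to the halting programs of $V^{\emptyset'}$, so Kraft's inequality gives the first bound. Suppose $X$ is as in the statement but has finite weight. The Kraft–Chaitin theorem relative to $A$ gives
$$K^A(V^{\alpha_k}(p_k))\le\mathrm{len}(p_k)+O(1)\qquad(k\in X).$$
Hence $K^A\le K^{\emptyset'}+O(1)$, and $A$ is a.e.d. by (F3). □

**Theorem 5.3** *(Secrecy Against Oracles). There is a public-key system with total $\mathrm{Gen}$ that delivers every binary $U$ with probability at least $1-\varepsilon$ and is broken only by a.e.d. oracles.*

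**Proof.** Enumerate $O$ with finitely many elements per stage. Let $t(k)$ be the stage at which $k$ enters, with $t(k)=\infty$ for $k\notin O$. The secret key consists of uniformly random $y_k<2^{k+c}$. The value $P(t)$ lists the pairs $(k,y_k)$ with $t(k)=t$.

For each $k$, the sender draws a uniformly random $n_k<2^{k+c}$ and a bit $v_k$ that equals $1$ with probability $r_k$. If $v_k=0$, it sets $b_k=n_k$. If $v_k=1$, it searches $P$ for $y_k$ and sets $b_k=y_k$. It outputs
$$C(k)=\langle b_k,\ (U(k)+v_k)\bmod2\rangle.$$
The addressee decrypts on the assumption that $v_k=1$ iff $b_k=y_k$. The failure probability is at most $\sum_{k\notin O}r_k+\sum_k2^{-k-c}\le\kappa$.

Suppose $A$ breaks this system and is not a.e.d. From $U$ and $C$ one computes $v=(v_k)$. So, for some functional $\Phi$, the event
$$G=\{C\text{ is infinite and }\Phi^{A\oplus P\oplus C\oplus z}=v\}$$
has positive probability. The sample space is a product of finite spaces with coordinates $(y_k,n_k,v_k,U(k),z(k))$. By (F4), we can fix the coordinates below some $k_0$ so that the conditional probability $\Pr^*$ satisfies $\Pr^*(G)>0.9$.

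For the analysis, regard $C(j)$ as defined whenever $v_j=0$ or $j\in O$. Let $E_{k,s}$ be the event that $v_k=0$ and that $\Phi$ on input $k$ outputs $0$ within $s$ steps, querying only positions below $s$, and querying $C(j)$ only when $v_j=0$ or $t(j)<s$. This event depends on finitely many coordinates, and its probability is a rational computable from $A$.

For $k\ge k_0$,
$$\lim_s{\Pr}^*(E_{k,s})\ge{\Pr}^*(G)-r_k>0.8 .$$
So $A$ computes the least $s=g(k)$ with $\Pr^*(E_{k,s})>0.8$. Apply Lemma 5.2 to $X=\{k:k<k_0\text{ or }t(k)\ge g(k)\}$. The complement of $O$ has finite weight, so $X\cap O$ has infinite weight. Since each $r_k\le1/16$, there is a finite set $F\subseteq X\cap O$ of numbers at least $k_0$ whose weight $w$ lies in $[0.7,0.8]$.

For $k\in F$, transform each outcome in $E_{k,g(k)}$ by exchanging $y_k$ with $n_k$, setting $v_k=1$ and flipping $U(k)$. Call the resulting event $E'_k$. The transformation preserves $C$, because $k\in O$. It preserves $P[g(k)]$, because $t(k)\ge g(k)$. So $\Phi$ still outputs $0$ on $k$, and $E'_k$ is disjoint from $G$. Moreover,
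$${\Pr}^*(E'_k)=\frac{r_k}{1-r_k}{\Pr}^*(E_{k,g(k)})\ge0.8\,r_k .$$
For $k\ne l$, the event $E'_k\cap E'_l$ requires $v_k=v_l=1$ and has probability at most $r_kr_l$. By inclusion–exclusion,
$${\Pr}^*\Big(\bigcup_{k\in F}E'_k\Big)\ge0.8w-w^2/2>0.3 .$$
This contradicts $\Pr^*(G)>0.9$. □

## 6. General limits on secrecy

Consider an arbitrary protocol, with $f$ and $U$ fixed. Call the addressee *responsive* if, with probability $1$, it produces a message in every round that is reached. Let $o_n$ be the content of its output tape once it has produced $n$ messages.

For a history $\sigma$, let $Y(\sigma)$ be the set of coins with which the addressee sends its part of $\sigma$ when fed the sender's part. The first assertion below is the standard product property of transcripts (compare [14]).

**Lemma 6.1.** *Let $\Pr(\sigma\subseteq T)>0$. Given $\sigma\subseteq T$, the coins $y$ are uniform on $Y(\sigma)$. If the addressee is responsive, then the conditional distribution of $(o_{\mathrm{len}(\sigma)},y[l])$ is computable from $f$, $\sigma$ and $l$, by an algorithm that depends only on the addressee.*

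**Proof.** The event $\sigma\subseteq T$ is the product of a condition on $x$ and the condition $y\in Y(\sigma)$. This gives the first assertion.

The sets $Y(\sigma)$ are effectively open relative to $f$. Responsiveness gives, for every $a$,
$$\mu(Y(\sigma))=\sum_b\mu\big(Y(\sigma\diamond\langle a,b\rangle)\big).$$
Nonnegative, uniformly lower semicomputable reals with a computable sum are uniformly computable. Starting from $\mu(Y(\emptyset))=1$, induction therefore computes $\mu(Y(\sigma))$. The same observation applies to the partition of $Y(\sigma)$ by the value of $(o_{\mathrm{len}(\sigma)},y[l])$. □

**Theorem 6.2** *(Secrecy Requires Risk).*

1. *Suppose the addressee is responsive, or almost surely never writes a wrong symbol. Then $U\le_T f\oplus T$ on almost every run that delivers $U$.*
2. *For each addressee there is an overhearer with the following property. Whenever $f\in\mathcal R$ and the addressee is responsive, the overhearer **Ex**-succeeds with at least the addressee's probability.*

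**Proof.** (1) Let $G$ be the event of delivery, which is determined by $T$ and $y$. Suppose the addressee is responsive. By two applications of (F4), almost every run in $G$ has $l$ and $n_0$ such that $\Pr(G\mid T,y[l])>3/4$ and
$$\Pr(G\mid T[n],y[l])>3/4\quad\text{for all }n\ge n_0 .$$
Use $n_0$ and $y[l]$ as finite advice. To compute $U(k)$, search by Lemma 6.1 for $n\ge n_0$ and $v$ with
$$\Pr(o_n(k)=v\mid T[n],y[l])>1/2 .$$
A wrong value has conditional probability below $1/4$. The indicators of the events "$G$ and $o_n(k)=U(k)$" converge to the indicator of $G$, so the search halts by (F4).

Suppose instead that the addressee never errs. Search for $n$ and a finite coin string with which it sends its part of $T[n]$ and writes output symbol $k$. Such a string has positive conditional probability, so the symbol is $U(k)$.

(2) Let $j_n$ be the last symbol of $o_n$, or $0$ if there is none. Let $G$ be the event that $T$ is infinite and $j_n$ converges to a program for $f$. The overhearer draws $\theta\in(0,1)$ uniformly. Let $b_n$ be the least $b$ with $\Pr(j_n\le b\mid T[n])>\theta$. By Lemma 6.1, it can almost surely compute every $b_n$.

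In round $n$, the overhearer takes the largest $b_m$ it has computed within $n$ steps from the data seen so far. It amalgamates the programs up to that bound that are not yet seen to contradict $f$. This succeeds if $(b_n)$ is bounded and some $b_n$ is at least $e_0$, the least program for $f$.

Fix a typical infinite $T$. Put $s=\Pr(G\mid T)$ and $a=\liminf_n\Pr(j_n<e_0\mid T[n])$. By (F4), for every $b\ge e_0$,
$$\liminf_n\Pr(j_n\le b\mid T[n])\ge a+\Pr(G\text{ and }\lim_nj_n\le b\mid T).$$
The right side tends to $a+s$ as $b\to\infty$. Thus $a+s\le1$, and $(b_n)$ is bounded whenever $\theta<a+s$. Whenever $\theta>a$, infinitely many $b_n$ are at least $e_0$. So the overhearer succeeds with conditional probability at least $s$. Integrating over $T$ finishes the proof. □

Barmpalias and Zhang used almost everywhere domination to invert partial injections [3, Theorem 5.3]. A similar use of it removes the risk on which secrecy depends.

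**Theorem 6.3** *(Oracle Correspondence). An oracle breaks every public-key system that delivers a random plaintext with positive probability iff it is almost everywhere dominating.*

**Proof.** "⇒": This follows from Theorem 5.3.

"⇐": Let $g\le_T A$ be as in (F3). On a delivering run, let $h(m)$ be the maximum of two numbers: the time $\mathrm{Gen}$ needs to produce $P[m]$, and the length of the part of $P$ that $\mathrm{Enc}$ reads to produce $C[m+1]$. The function $h$ is computable from $y\oplus x\oplus U$. Hence, for some constant $d$ and $g'=g+d$, the event $G$ that the run delivers $U$ and $h\le g'$ everywhere has positive probability.

Define a protocol with public oracle $A$. In round $m$, the addressee sends $P[g'(m)]$ if $\mathrm{Gen}$ produces it within $g'(g'(m))$ steps, and sends $0$ otherwise. It also simulates $\mathrm{Dec}$ for $m$ steps on the ciphertext received so far and writes any new output. The sender sends $0$ in round $0$. In round $m+1$, it computes $C(m)$ from the part of $P$ received and sends it, stalling if that part is insufficient.

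This addressee is responsive. On $G$, the protocol delivers $U$ and $T\le_T A\oplus P\oplus C$. Apply Theorem 6.2(1) for each $U$, and then Fubini's theorem. It follows that $U\le_T A\oplus P\oplus C$ almost surely on $G$. □

There are a.e.d. sets strictly below $\emptyset'$ [9], whereas probabilistic inversion of the one-way function in [2, Theorem 4.5] requires $\emptyset'$. So there is an oracle against which a computable one-way function stays secure and no computable public-key system does.

**Remark 6.4.** The first assertion of Lemma 6.1 also shows why our guarantees concern infinite objects. Fix any protocol, a public oracle, a distribution on plaintexts and a length $k$. Given $T[n]$, the coins $y$ are independent of the plaintext. For large $n$, an overhearer can store a finite table approximating the conditional distribution of $o_n$ and sample from it. Its chance of guessing $U[k]$ is then at least the probability of delivery, less an arbitrarily small amount. Against the protocol of Theorem 4.1, no algorithm can assemble such guesses into the whole of a noncomputable plaintext.
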